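# A Short Proof of the Probe Detection Bounds over High-cardinality Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a function of $L$ variables over an alphabet of size $M$ be a sum of subfunctions of at most $k$ variables each. Zhou, Sun and Heckendorn showed that an order-$j$ probe that is not identically zero is nonzero at a uniformly random background with probability at least $M^{j-k}$. They deduced that $O(M^kL^j\ln L)$ evaluations detect all such probes, when $M$, $k$ and the success probability are fixed and there are $O(L)$ maximal hyperedges. We give a short proof of these results. Take a shortest sum of subfunctions with the given probe values, and subtract a copy in which some variables are frozen. One term disappears, and the probability bound follows. The argument uses no Fourier expansion, no polynomial normal form and no recursion on the string length or the order of epistasis.

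**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.2.1 [Discrete Mathematics]: Combinatorics

**General Terms:** Algorithms, Theory

**Keywords:** linkage detection, bounded epistasis, probe, sum of juntas

## 1. BACKGROUND AND MOTIVATION

An optimizer can exploit the additive structure of a fitness function once it knows which variables interact. For a black-box function, this linkage must be learned from evaluations. A probe does so by varying a few positions while the others, the background, stay fixed. A background can conceal an interaction, so the question is how many backgrounds must be tried.

For binary strings, Munetomo and Goldberg [9] detected linkage by pairwise perturbations. Heckendorn and Wright [6] analyzed probes of every order at random backgrounds, and Choi et al. [4, 5] obtained further bounds on the number of evaluations. Zhou, Sun and Heckendorn [12] carried the probe method to arbitrary finite alphabets. We take their detection guarantee, Theorems 15–17 of [12], as their main result. Its core is the bound $M^{j-k}$. They reach it through orthogonality on hyperplanes, an embedding theorem quoted from other work, and five theorems about probes (their Theorems 5–11).

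The case $j=0$ says that a nonzero sum of $k$-variable functions is nonzero on at least an $M^{-k}$ fraction of its domain. For $M=2$ this is a standard fact about multilinear polynomials [10]. Valyuzhenich and Vorob'ev [11, Lemma 7] prove a spectral form for $M\ge3$ by induction on differences of restrictions. Amireddy, Srinivasan and Sudan [2, Claims 2.5 and 2.7] prove it for values in any abelian group, using a normal form and induction on $L$. It also follows from the polynomial distance lemma over grids [1]. The shortest route to general $j$ that we can assemble from the literature first shows that a probe is a sum of $(k-j)$-variable functions of its background, and then runs one of these inductions.

This paper replaces both stages by one minimal choice, which handles every $j$ at once. The ingredients have precedents. Shortening a shortest sum by subtracting a modified copy is the pattern of the Dedekind–Artin proof of the independence of characters [3]. Subtracting a frozen copy is the basic operation of anchored decompositions [8]. The final count, one nonzero value per subcube, occurs in [12] and in the familiar maximal-monomial argument. Our contribution is the observation that *any* term of a shortest sum supplies the subcubes. We have not found this argument in earlier work.

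Section 2 fixes notation. Section 3 proves the probability bound, and Section 4 derives the numbers of iterations and evaluations, which completes the main result. Section 5 recovers the connection with Fourier coefficients. Section 6 compares the proofs and records some corrections to the statements in [12].

## 2. NOTATIONS

1. $\widetilde M=\{0,\dots,M-1\}$ with $M\ge2$, and $V=\{1,\dots,L\}$ is the set of positions. We put $\zeta=\exp(2\pi\sqrt{-1}/M)$.
2. The **support** of $m\in\widetilde M^L$ is $\operatorname{supp}(m)=\{i:m_i\ne0\}$. Its size is the **order** of $m$.
3. For $A\subseteq V$, $x_A$ is the restriction of $x$ to $A$. If $a\in\widetilde M^A$ and $b\in\widetilde M^{V\setminus A}$, then $(a,b)$ is the string they form together, and $m\cdot a=\sum_{i\in A}m_ia_i$.
4. A **subfunction with scope** $S\subseteq V$ is a function $g:\widetilde M^L\to\mathbb R$ such that $g(x)$ is determined by $x_S$. It need not depend on every position in $S$. It is a **$k$-subfunction** if $|S|\le k$.
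5. A function is **$k$-bounded** if it is a finite sum of $k$-subfunctions. The empty sum is zero. Throughout, $0\le k\le L$.

As in [12], evaluations and tests for zero are exact.

## 3. HIGH-CARDINALITY PROBES

Let $m\in\widetilde M^L$, called a **mask**, have support $e$ and order $j$. A **background** for $m$ is an assignment $c\in\widetilde M^{V\setminus e}$. The **probe** of $f:\widetilde M^L\to\mathbb R$ is

$$P(f,m,c)=\frac1{M^j}\sum_{a\in\widetilde M^e}\zeta^{-m\cdot a}f(a,c).\tag{1}$$

This is Equation (12) of [12], where $a$ and $c$ are padded with zeros. The probe is linear in $f$. We call $m$ **active** for $f$ if $P(f,m,c)\neq0$ for some $c$.

### 3.1 Properties of Probes

**THEOREM 1.** *(Missing Variable) If $g$ has a scope that does not contain $\operatorname{supp}(m)$, then $P(g,m,c)=0$ for all $c$.*

PROOF. Take $i\in\operatorname{supp}(m)$ outside the scope, and sum first over $a_i$ in (1). The value of $g$ does not change, and $\sum_{a_i=0}^{M-1}\zeta^{-m_ia_i}=0$ because $\zeta^{-m_i}$ is an $M$th root of unity other than 1. □

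**THEOREM 2.** *(Nonzero Probe Probability; Theorem 15 of [12]) Let $f$ be $k$-bounded and let $m$ be an active mask of order $j$. Then $j\le k$, and a uniformly random background $c$ satisfies $P(f,m,c)\ne0$ with probability at least $M^{j-k}$.*

PROOF. Write $Pg$ for the function $c\mapsto P(g,m,c)$. Among all sums of $k$-subfunctions

$$g=g_1+\dots+g_t\qquad\text{with}\qquad Pg=Pf,$$

choose one with the fewest terms. Such sums exist because $f$ is one, and $t\ge1$ because $m$ is active. Let $S$, with $|S|\le k$, be the scope of $g_1$. Then $\operatorname{supp}(m)\subseteq S$, since otherwise Theorem 1 would let us drop $g_1$. In particular $j\le k$.

Fix any $b\in\widetilde M^{V\setminus S}$, and let $g^b(x)=g(x_S,b)$, and likewise $g_i^b$. Freezing variables enlarges no scope, and $g_1^b=g_1$. Hence

$$g-g^b=\sum_{i=2}^t\,(g_i-g_i^b)\tag{2}$$

is a sum of only $t-1$ $k$-subfunctions. By minimality $P(g-g^b)\ne Pg$, so $Pg^b$ is not identically zero.

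No probed position is frozen, so the values of $Pg^b$ are the values of $Pg=Pf$ at the $M^{|S|-j}$ backgrounds extending $b$. At least one of these is therefore nonzero. This holds for every $b$, so the probability is at least $M^{j-|S|}\ge M^{j-k}$. □

For example, take $M=k=2$, $f=x_1x_2-x_1x_3$ and $m=(1,0,0)$. The probe is $(c_3-c_2)/2$. The given sum is shortest, and its first term has scope $S=\{1,2\}$. For each frozen value of $c_3$, exactly one value of $c_2$ gives a nonzero probe.

The bound is attained for all $M$ and all $j\le k$. Let $f$ be the indicator of $x_1=\dots=x_k=0$, and let $\operatorname{supp}(m)\subseteq\{1,\dots,k\}$. The probe is nonzero exactly when the background is zero on the other $k-j$ of these positions.

## 4. LINKAGE HYPERGRAPH AND DETECTION OF NONZERO PROBES

The **linkage hypergraph** of $f$ has vertex set $V$, and its **hyperedges** are the supports of the active masks. Corollary 6 below shows that this agrees with the descriptions by subfunctions and by Fourier coefficients. A hyperedge is **maximal** if no other hyperedge contains it.

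Figure 1 restates the detection algorithm of [12]. It never returns an inactive mask. We say that it **succeeds** if it returns every active mask of order $j$.

```
Detect-Nonzero-Probe(j, N)
  T ← ∅
  for each mask m of order j
    draw N independent uniform backgrounds for m
    if P(f, m, c) ≠ 0 for one of these backgrounds c then
      T ← T ∪ {m}
    endif
  endfor
  return T
```

**Figure 1: Detection of the active masks of order $j$**

**THEOREM 3.** *(Number of Iterations; Theorem 16 of [12]) Let $f$ be $k$-bounded with $J\ge1$ active masks of order $j$, and let $0<\delta<1$. If $j=k$, the algorithm always succeeds for $N\ge1$. If $j<k$, it succeeds with probability at least $\delta$ whenever*

$$N\ge\frac{\ln(1-\delta^{1/J})}{\ln(1-M^{j-k})}\qquad\text{or}\qquad N\ge-M^{k-j}\ln(1-\delta^{1/J}).\tag{3}$$

PROOF. Put $p=M^{j-k}$. By Theorem 2, each active mask is missed with probability at most $(1-p)^N$, which is zero if $j=k$. If $j<k$, either condition in (3) gives $(1-p)^N\le1-\delta^{1/J}$; for the second, use $1-p\le\exp(-p)$. Different masks use independent backgrounds, so all $J$ are found with probability at least $\delta$. □

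Masks with the same support need the same function values at a given background. We therefore also consider the **shared** version of Figure 1, which draws $N$ backgrounds once per support and uses them for all masks with that support.

**THEOREM 4.** *(Number of Evaluations; Theorem 17 of [12]) Let $f$ be $k$-bounded with at most $h$ maximal hyperedges, where $h\ge1$. Let $0\le j\le k$ and $0<\delta<1$, and put*

$$J^*=h\binom kj(M-1)^j,\qquad N=\left\lceil M^{k-j}\ln\frac{J^*}{1-\delta}\right\rceil .$$

*Both versions of the algorithm succeed with probability at least $\delta$. The shared version uses at most*

$$Q=M^k\binom Lj\left(1+\ln\frac{J^*}{1-\delta}\right)\tag{4}$$

*evaluations, and the original version at most $(M-1)^jQ$. If $M,k,\delta$ are fixed and $h=O(L)$, both counts are*

$$O\!\left(M^k\binom Lj\Big(\ln L+\ln\binom kj\Big)\right),\quad\text{and hence}\quad O(M^kL^j\ln L).$$

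PROOF. Every hyperedge lies in a maximal one, which has at most $k$ elements by Theorem 2. Each set of $j$ positions supports $(M-1)^j$ masks. Thus there are at most $J^*$ active masks of order $j$. By Theorem 2 and the union bound, either version fails with probability at most

$$J^*\exp(-M^{j-k}N)\le1-\delta.$$

One support and one background cost $M^j$ evaluations. The shared version therefore uses at most $\binom LjM^jN\le Q$. The original version does this work at most $(M-1)^j$ times. □

These counts also cover the smallest $N$ allowed by either condition in (3), since Bernoulli's inequality gives $1-\delta^{1/J}\ge(1-\delta)/J$.

## 5. COMPUTING FOURIER COEFFICIENTS

Nothing above depends on this section. We include it to show that the active masks determine the linkage structure and the Fourier coefficients, as in [12]. We use only Fourier inversion:

$$\omega_u=\frac1{M^L}\sum_x\zeta^{-u\cdot x}f(x),\qquad f(x)=\sum_u\omega_u\zeta^{u\cdot x}.\tag{5}$$

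A string $u$ **extends** $m$ if it agrees with $m$ on $\operatorname{supp}(m)$.

**THEOREM 5.** *(Expansion of a Probe) For any $f:\widetilde M^L\to\mathbb R$, mask $m$ and background $c$,*

$$P(f,m,c)=\sum_{u\text{ extends }m}\omega_u\zeta^{u\cdot c}.\tag{6}$$

*Moreover, $m$ is active if and only if $\omega_u\ne0$ for some $u$ extending $m$.*

PROOF. Let $m$ have order $j$ and let $u$ extend $m$. Writing $x=(a,c)$ in (5) gives

$$\omega_u=M^{j-L}\sum_c\zeta^{-u\cdot c}P(f,m,c).$$

So these $\omega_u$ are exactly the Fourier coefficients of $c\mapsto P(f,m,c)$. Both claims follow by inversion. □

**COROLLARY 6.** *(Linkage Structure) For any $f:\widetilde M^L\to\mathbb R$ and $e\subseteq V$, the following are equivalent:*

1. *$e$ is a hyperedge.*
2. *In every expression of $f$ as a sum of subfunctions, some scope contains $e$.*
3. *$\omega_u\ne0$ for some $u$ with $e\subseteq\operatorname{supp}(u)$.*

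*In particular, every subset of a hyperedge is a hyperedge.*

PROOF. Theorem 1 and linearity give $1\Rightarrow2$. For $2\Rightarrow3$, use the expression $f(x)=\sum_{\omega_u\ne0}\operatorname{Re}(\omega_u\zeta^{u\cdot x})$, whose terms have scopes $\operatorname{supp}(u)$. For $3\Rightarrow1$, apply Theorem 5 to the mask that equals $u$ on $e$ and is zero elsewhere. □

**COROLLARY 7.** *(Recovery of Coefficients) Let $T$ be a set of masks containing every active mask of $f$. Then $\omega_m=0$ for $m\notin T$, and the remaining coefficients are determined, from higher to lower order, by*

$$\omega_m=P(f,m,0)-\sum_{\substack{u\in T,\ u\ne m\\ u\text{ extends }m}}\omega_u.\tag{7}$$

PROOF. A mask extends itself, so Theorem 5 gives $\omega_m=0$ for inactive $m$. Now put $c=0$ in (6). Every other extension of $m$ has higher order than $m$. □

For $k$-bounded $f$, we may take $T$ to be all masks of order at most $k$. This is the deterministic method of [12]. It evaluates $f$ only at strings with at most $k$ nonzero entries, of which there are at most $M^k\binom Lk$.

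Alternatively, run Figure 1 for $j=0,\dots,k$, each time with failure probability at most $(1-\delta)/(k+1)$, and let $T$ be the union of the outputs. With probability at least $\delta$, this yields the whole hypergraph and, by (7), every Fourier coefficient.

## 6. CONCLUSION AND DISCUSSION

The detection guarantee follows from a vanishing geometric sum and the cancellation (2). The proof in [12] locates suitable subcubes through a maximal nonzero Fourier coefficient. It must therefore relate subfunctions to coefficients, coefficients to probes, and probes of different orders to each other. The inductive proofs [2, 11] remove one variable at a time, tracking both the degree and the number of nonzero values, and they need a preliminary reduction to apply to probes. In Theorem 2 the subcubes come from an arbitrary term of a shortest sum, the parameters $L$ and $k$ never change, and nonzero values are counted once.

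The shortest sum occurs only in the analysis, and the algorithm never has to find it. We claim a simpler proof of the known bounds, with no improvement in their order of growth in $L$.

### 6.1 About the Original Statements

Four details matter when our statements are compared with those of [12].

1. Theorem 15 there does not state that the mask is active, although its proof assumes this. The hypothesis is necessary, since an inactive mask has probability zero.
2. The second condition in Theorem 16 there lacks the minus sign that appears in its proof and in (3).
3. The proof of Theorem 17 there counts $\binom Lj$ passes through a loop over $(M-1)^j\binom Lj$ masks. This is harmless under its assumption that $M$ and $k$ are fixed. The shared version in Theorem 4 removes the extra factor.
4. Theorem 11 there, which is used to prove Theorem 15, asserts that one setting of the free positions of a subcube works for all settings outside it. The example after Theorem 2 shows that this can fail: $\omega_{(1,1,0)}$ is a maximal nonzero coefficient, but no value of $c_2$ works for both values of $c_3$. Exchanging the two quantifiers repairs that statement and leaves the probability bound intact.
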